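# Almost exponential convergence of a variational discretization for planar control problems with control constraints and analytic data

Claude

*Autonomous unpublished manuscript*

**Contents**

1 Introduction
2 The discrete concept
3 Application to analytic data
4 Numerical realization (4.1 Discrete solution and adaptive algorithm, 4.2 Convergence and cost)

**Abstract**

Distributed control of the Poisson equation on a convex polygon is studied for a fixed Tikhonov parameter $\alpha>0$ and constant control bounds. The desired state $z$ is analytic up to the boundary, and $-\Delta z$ is not identically equal to one of the bounds. Nothing is assumed about the active set. A variational discretization on adaptively generated meshes with curved, anisotropic cells is shown to approximate the optimal control to accuracy $\varepsilon$ in $L^2$ with at most $\exp(C(\ln\ln\frac1\varepsilon)^3)$ degrees of freedom. The same bound holds for the number of operations, if real arithmetic and roots of univariate polynomials are exact and $z$ is supplied through a polynomial approximation. The effort is thus quasi-polynomial in the number of correct digits.

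**Key words.** Variational discretization, control constraints, $hp$ methods, free boundaries, complexity

**AMS subject classification.** 49M25, 49M15, 65N30, 65N50, 65Y20.

## 1 Introduction

Let $\Omega\subset(0,1)^2$ be a convex polygon. The subject of this paper is the problem

$$\min J(y,u):=\tfrac12\|y-z\|_0^2+\tfrac\alpha2\|u\|_0^2\quad\text{s.t. } y=Su,\ \ u\in U_{\rm ad}. \tag{1}$$

Here $\alpha>0$, $S=(-\Delta)^{-1}$ with homogeneous Dirichlet conditions, and $U_{\rm ad}=\{u\in L^2(\Omega);\ u_a\le u\le u_b\}$ with constants $u_a<u_b$. The norm of $H^k(\Omega)$ is written $\|\cdot\|_k$.

**Assumption 1.1.** The function $z$ is real analytic in a neighbourhood of $\bar\Omega$. Neither $\Delta z+u_a$ nor $\Delta z+u_b$ vanishes identically in $\Omega$.

**Example 1.2.** Every polynomial $z$ with nonconstant Laplacian satisfies Assumption 1.1 for all bounds. One-sided constraints are included, since the optimal control is then bounded and the missing bound can be chosen inactive.

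Let $P(v):=\max\{u_a,\min\{v,u_b\}\}$. The next statement is classical. For the regularity of $S$ see [8].

**Theorem 1.3.** Problem (1) has exactly one solution $u^*$. It is characterized by

$$u^*=P(w^*),\qquad y^*=Su^*,\qquad \alpha w^*=S(z-y^*). \tag{2}$$

For some $\nu>2$ the following maps are bounded:

$$S:L^2(\Omega)\to H^2(\Omega),\qquad S:L^\infty(\Omega)\to W^{2,\nu}(\Omega)\subset C^1(\bar\Omega). \tag{3}$$

Hinze [11] proposed to discretize only $S$ and to keep the projection in (2) exact. With linear elements this gives the error $\mathcal O(h^2)$ known from the unconstrained problem, whatever the shape of the active set. For linear equations with analytic data, however, $hp$ methods converge exponentially [9]. The present work shows that almost this speed survives the control constraints, again for every shape of the active set.

**Main result:** Let Assumption 1.1 hold. For every sufficiently large integer $\ell$, Algorithm 4.3 produces after $\mathcal O(\ln\ell)$ mesh adaptations a piecewise polynomial $v$ with

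$$\|u^*-P(v)\|_0\le C\,2^{-\ell}.$$

It uses at most $\exp(C(\ln\ell)^3)$ degrees of freedom, and at most that many operations in the exact model of Section 4.2. With a budget of $\mathcal N$ degrees of freedom or operations the error is therefore at most

$$C\exp\big(-\exp\big(c\,(\ln\mathcal N)^{1/3}\big)\big).$$

This decays faster than $\exp(-(\ln\mathcal N)^m)$ for every $m$. The constants depend on $\Omega,\alpha,u_a,u_b$ and $z$.

The published rates for (1) known to the author are algebraic. Meyer/Rösch [12] obtain order two by postprocessing, under a condition on the active set. Rösch/Wachsmuth [15] reach orders up to four on locally refined meshes. Gaspoz/Kreuzer/Veeser/Wollner [7] prove quasi-best approximation for the variational discretization, which leaves the question of how well $y^*$ and $w^*$ can be approximated. The closest result is due to Wachsmuth/Wurst [18]. They prove exponential convergence for *boundary* control, assuming finitely many switching points.

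For distributed control the singularities lie on unknown curves. These are regular if $\nabla w^*\ne0$ on them, but that condition cannot be read off from the data, and it fails when components of the active set appear or merge. Moreover $w^*$ is in general not analytic across these curves, so the theory of analytic sets does not describe them.

The proof below never describes the exact free boundary. It uses the active set of the current discrete control, which is bounded by algebraic curves, and builds a mesh that resolves the linear interface problem belonging to this set. The accuracy then improves with an order greater than one, so $\mathcal O(\ln\ell)$ adaptations suffice.

The main difficulty is the growth of the meshes. If each adaptation merely squared the number of cells, no useful bound would result. Meshes are therefore measured by two numbers, the number $N$ of squares and the number $B$ of curved layers per square. One adaptation is shown to act by

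$$B\mapsto B\,\ell^9,\qquad N\mapsto N\,(B\ell^6)^{13}.$$

The triangular form of this recursion yields the main result.

Several ingredients are borrowed. The linear interface problem is a step of the primal-dual active set strategy [10], and the gain of order from a measure condition is as in Ulbrich [17]. Proposition 3.3 combines Mostowski's idea of regular projections [14] with analytic charts and valency estimates in the spirit of Yomdin [19] and Binyamini/Novikov [3]. Proposition 3.6 applies the technique of Morrey/Nirenberg [13] to laminates, compare [5]. Graph representations of algebraic curves are used for quadrature by Saye [16].

Section 2 introduces the discretization. Section 3 constructs and analyses the adapted meshes. Section 4 states the algorithm and proves the main result.

## 2 The discrete concept

Throughout, $C$ and $c$ denote positive constants depending only on $\Omega,\alpha,u_a,u_b,z$. The integer $\ell$ is at least a threshold $\ell_0$ with the same dependence, and

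$$\varepsilon:=2^{-\ell},\qquad \sigma:=\varepsilon^4,\qquad p:=\ell^2 .$$

Let $Q_0\subset\mathbb R^n$, $n\in\{1,2\}$, be a closed cube whose side is a power of two in $[\sigma,16]$. Let $\Sigma\subset\mathbb R^n$ be finite and $M\ge2$. Starting with $Q_0$, split a cube $Q$ of side $h_Q$ into $2^n$ equal cubes as long as

$$h_Q>\sigma\quad\text{and}\quad\operatorname{dist}(Q,\Sigma)<Mh_Q .$$

Denote the resulting partition by $\mathcal W(Q_0,\Sigma,M)$. A member is *regular* if $\operatorname{dist}(Q,\Sigma)\ge Mh_Q$. The other members have side $\sigma$ and are *exceptional*. On each level at most $CM^n\#\Sigma$ cubes are split, so

$$\#\mathcal W(Q_0,\Sigma,M)\le 1+C\ell M^n\,\#\Sigma. \tag{4}$$

The sides of touching members differ at most by the factor two. Indeed, a cube of side $h_Q/2$ touching a regular member $Q$ has distance at least $(M-1)h_Q\ge Mh_Q/2$ from $\Sigma$ and is not split.

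**Definition 2.1.** A *mesh $\mathcal T$ of type $(N,B)$* consists of a partition $\mathcal W([0,1]^2,\Sigma,M)$ into at most $N$ squares and, for each square $Q$, of

- Cartesian coordinates $(s,t)$, possibly rotated, with origin at the centre of $Q$;
- polynomials $\psi_0<\dots<\psi_b$ on $[-h_Q,h_Q]$, $b\le B$, of degree at most $p$, such that $|\psi_i'|\le6$ and $Q\subset\{\psi_0(s)<t<\psi_b(s)\}$.

The *cells* are the nonempty sets $\Omega\cap\operatorname{int}Q\cap\{\psi_{i-1}(s)<t<\psi_i(s)\}$. A square is *undivided* if $b=1$ and $\psi_1=-\psi_0=h_Q$. The space $X(\mathcal T)$ consists of the functions which on every cell are polynomials of total degree at most $\ell^5$.

No shape regularity is required. The union $\Gamma$ of the cell boundaries has length at most $CNB$. Let $\mu$ be arc length on $\partial\Omega$ and on the edges of the squares, and let $d\mu=ds$ on the remaining parts of the graphs. Then $\mu$ is uniformly equivalent to arc length.

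Extend functions by zero outside $\Omega$, and write $[v]$ for the jump across $\Gamma$. The state equation is discretized with a penalty form of Babuška/Zlámal type [1],

$$a_{\mathcal T}(v,\varphi):=\sum_{\text{cells }\omega}\int_\omega\nabla v\cdot\nabla\varphi\,dx+\varepsilon^{-4}\int_\Gamma[v][\varphi]\,d\mu,\qquad |v|_{\mathcal T}^2:=a_{\mathcal T}(v,v).$$

Define $S_{\mathcal T}f\in X(\mathcal T)$ by $a_{\mathcal T}(S_{\mathcal T}f,\varphi)=(f,\varphi)$ for all $\varphi\in X(\mathcal T)$. This operator is selfadjoint in $L^2(\Omega)$.

**Definition 2.2.** The *discrete optimal control* $u_{\mathcal T}$ is the minimizer of $J(S_{\mathcal T}u,u)$ over $U_{\rm ad}$. Equivalently,

$$u_{\mathcal T}=P(w_{\mathcal T}),\qquad\alpha w_{\mathcal T}=S_{\mathcal T}(z-S_{\mathcal T}u_{\mathcal T}). \tag{5}$$

This is the concept of [11] with a nonconforming state space.

**Theorem 2.3.** Let $NB\le1/\varepsilon$. Then $\|S_{\mathcal T}f\|_0\le C\|f\|_0$, and

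$$\|w^*-w_{\mathcal T}\|_0\le C\Big(\inf_{v\in X(\mathcal T)}|y^*-v|_{\mathcal T}+\inf_{v\in X(\mathcal T)}|w^*-v|_{\mathcal T}+\varepsilon\Big).$$

Proof: For $v\in X(\mathcal T)+C^1(\bar\Omega)$ the Cauchy–Schwarz inequality gives

$$\int_\Gamma|[v]|\,d\mu\le C(NB)^{1/2}\varepsilon^2|v|_{\mathcal T}\le C\varepsilon|v|_{\mathcal T}. \tag{6}$$

Hence the total variation of $v$ in $\mathbb R^2$ is at most $C|v|_{\mathcal T}$. The embedding $BV(\mathbb R^2)\subset L^2(\mathbb R^2)$ yields $\|v\|_0\le C|v|_{\mathcal T}$, and with it the bound for $S_{\mathcal T}$.

Let $f\in L^\infty(\Omega)$ and $\varphi\in X(\mathcal T)$. By Green's formula, $a_{\mathcal T}(Sf,\varphi)-(f,\varphi)$ is the integral over $\Gamma$ of $[\varphi]$ times the normal derivative of $Sf$. By (3) and (6) its modulus is at most $C\varepsilon\|f\|_\infty|\varphi|_{\mathcal T}$. Taking $\varphi=S_{\mathcal T}f-v$ with $v\in X(\mathcal T)$, one obtains

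$$\|(S-S_{\mathcal T})f\|_0\le C\inf_{v\in X(\mathcal T)}|Sf-v|_{\mathcal T}+C\varepsilon\|f\|_\infty. \tag{7}$$

Subtraction of (5) from (2) gives $w^*-w_{\mathcal T}=g-\alpha^{-1}S_{\mathcal T}^2(u^*-u_{\mathcal T})$, where

$$\alpha g=(S-S_{\mathcal T})(z-y^*)-S_{\mathcal T}(S-S_{\mathcal T})u^* .$$

Since $P$ is the projection onto a convex set,

$$\|u^*-u_{\mathcal T}\|_0^2\le(u^*-u_{\mathcal T},w^*-w_{\mathcal T})\le(u^*-u_{\mathcal T},g).$$

Thus $\|w^*-w_{\mathcal T}\|_0\le C\|g\|_0$, and (7) finishes the proof. $\square$

## 3 Application to analytic data

From now on Assumption 1.1 is in force. The first step is a measure estimate of the kind that is usually postulated. Put

$$d:=\min\{|w^*-u_a|,|w^*-u_b|\}.$$

**Proposition 3.1.** There is $\kappa\in(0,1]$ such that $|\{x\in\Omega;\ d(x)\le\vartheta\}|\le C\vartheta^\kappa$ for all $\vartheta>0$.

Proof: It suffices to treat $u_b$ and small $\vartheta=\lambda^{85}$. The function $F:=-\Delta z-u_b$ is analytic and not identically zero. By the Weierstrass preparation theorem and compactness, $|\Omega\cap\{|F|<\lambda\}|\le C\lambda^{\kappa_0}$ for some $\kappa_0\in(0,1]$. From (2),

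$$\alpha\Delta^2w^*=F-(P(w^*)-u_b), \tag{8}$$

and the right hand side is Lipschitz continuous. Let

$$E:=\{x\in\Omega;\ |w^*(x)-u_b|\le\lambda^{85},\ |F(x)|\ge\lambda,\ \operatorname{dist}(x,\partial\Omega)\ge\lambda\}.$$

Cover $\Omega$ by a grid of squares of side $\lambda^{20}$. Let $R$ be a grid square containing a point $x\in E$, and let $\pi$ be the Taylor polynomial of degree four of $w^*-u_b$ at $x$. Interior Schauder estimates bound the $C^{1/2}$ seminorm of $D^4w^*$ on $B_{\lambda/2}(x)$ by $C\lambda^{-5}$. Therefore

$$|\pi|\le\lambda^{85}+C\lambda^{-5}\lambda^{90}\le C\lambda^{85}\quad\text{on }E\cap R .$$

By (8), $\alpha|\Delta^2\pi|\ge\lambda/2$, and hence $\max_R|\pi|\ge c\lambda^{81}$. The Remez inequality [4],

$$\max_R|\pi|\le\big(8|R|/|E\cap R|\big)^4\sup_{E\cap R}|\pi|,$$

now gives $|E\cap R|\le C\lambda|R|$. Thus $|E|\le C\lambda$, and the claim holds with $\kappa=\kappa_0/85$. $\square$

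For $v\in L^2(\Omega)$ let $\chi$ be the indicator function of $\{u_a\le v\le u_b\}$, and let $\beta:=(1-\chi)P(v)$. Freezing the active set of $v$ in (2) leads to the linear system

$$y^+=S(\chi w^++\beta),\qquad\alpha w^+=S(z-y^+). \tag{9}$$

**Proposition 3.2.** System (9) has a unique solution, which is bounded in $C^1(\bar\Omega)$ independently of $v$. If $\|v-w^*\|_0\le e$ with $0<e\le1$, then

$$|\{d\le|v-w^*|\}|\le Ce^{\kappa/2},\qquad\|y^*-y^+\|_1+\|w^*-w^+\|_1\le Ce^{1+\kappa/8}. \tag{10}$$

Proof: Eliminating $w^+$ gives $Hy^+=\alpha^{-1}S\chi Sz+S\beta$ with $H:=I+\alpha^{-1}S\chi S\ge I$. This proves unique solvability and $\|y^+\|_0\le C$. By (3) one then bounds $w^+$ in $L^\infty$, next $y^+$ in $C^1$, and finally $w^+$ in $C^1$.

The set in (10) is contained in $\{d\le\sqrt e\}\cup\{|v-w^*|>\sqrt e\}$, whose measure is at most $Ce^{\kappa/2}+e$.

Let $\varrho:=P(w^*)-\chi w^*-\beta$. Distinguishing the cases $v<u_a$, $v\in[u_a,u_b]$ and $v>u_b$, one finds $|\varrho|\le|v-w^*|$. Moreover $\varrho=0$ unless a bound lies between $v$ and $w^*$, in which case $d\le|v-w^*|$. By Hölder's inequality

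$$\|S\varrho\|_1\le C\|\varrho\|_{L^{4/3}}\le Ce\,(e^{\kappa/2})^{1/4}.$$

The differences $\delta y=y^*-y^+$ and $\delta w=w^*-w^+$ satisfy $\delta y=S(\chi\,\delta w+\varrho)$ and $\alpha\,\delta w=-S\,\delta y$. Thus $H\delta y=S\varrho$ and $\|\delta y\|_0\le\|S\varrho\|_0$. The two equations now give the $H^1$ estimates. $\square$

For $v\in X(\mathcal T)$ the coefficients in (9) jump across algebraic curves. Away from few points such curves form a stack of nearly parallel graphs, however close to each other they may be.

**Proposition 3.3.** There is an absolute constant $D_0$ with the following property. Let $D\ge D_0$, and let $q$ be a nonconstant squarefree real polynomial in two variables of degree at most $D$, with real zero set $Z$. Then there is a set $\Sigma(q)\subset\mathbb R^2$ of at most $12D^4$ points for which the following holds.

Whenever $\operatorname{dist}(x^0,\Sigma(q))\ge D^3r>0$, there are Cartesian coordinates $(s,t)$ centred at $x^0$ and holomorphic functions $\gamma_1,\dots,\gamma_m$, $0\le m\le D$, on $\{s\in\mathbb C;\ |s|<r\}$ such that

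- for real $s$ the values are real and $\gamma_1<\dots<\gamma_m$;
- the real graphs $t=\gamma_j(s)$ cover $Z\cap B_r(x^0)$;
- on the complex disc

$$|\gamma_j'(s)|\le5,\qquad\left|\frac{\gamma_{j+1}(s)-\gamma_j(s)}{\gamma_{j+1}(0)-\gamma_j(0)}-1\right|\le\frac12 . \tag{11}$$

Proof: All constants in this proof are absolute.

*Step 1: the set $\Sigma(q)$.* Choose three directions, with mutual angles at least $\pi/4$ as lines, in which the leading form of $q$ does not vanish. Take one of them as $t$-axis. Then $q$ and all its factors have constant leading coefficients in $t$.

Let $\tilde q:=q/\gcd(q,q_s+\mathrm iq_t)$. Since $q$ is squarefree, the resultants $\operatorname{Res}_t(q,q_t)$ and $\operatorname{Res}_t(\tilde q,q_s+\mathrm iq_t)$ are nonzero polynomials in $s$ of degree at most $D^2$. For each of their complex zeros $s_0$ call the line $\{s=\operatorname{Re}s_0\}$ *critical*. Let $\Sigma(q)$ consist of the intersection points of critical lines belonging to different directions. There are at most $3(2D^2)^2$ such points.

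Put $\rho:=D^3r$. Call a direction *clear* if all its critical lines have distance at least $\rho/4$ from $x^0$. Two lines with angle at least $\pi/4$ which pass within $\rho/4$ of $x^0$ meet within $\rho/(4\sin\frac\pi8)<\rho$ of $x^0$. Hence at least two directions are clear.

*Step 2: logarithmic derivatives.* Fix a clear direction and put the origin at $x^0$. On $|s|<\rho/4$ the roots of $q(s,\cdot)$ are simple and form holomorphic functions. A root which is real for one real $s$ is real for all real $s$ in this disc. For two distinct real roots $\gamma,\hat\gamma$ set

$$g:=\gamma-\hat\gamma,\qquad f:=\gamma'-\mathrm i .$$

The function $g$ has no zeros. On a branch of $q/\tilde q$ one has $\gamma'\equiv\mathrm i$, so every real root is a branch of $\tilde q$. The second resultant therefore shows that $f$ has no zeros either.

For all but finitely many $\zeta\in\mathbb C$ the polynomial $q$ is coprime to $q_s+\zeta q_t$ and to $q(s,t+\zeta)$. Otherwise an irreducible factor of $q$ would divide $q_t$, or its zero set would be invariant under a nontrivial translation in $t$. Both are impossible. By Bézout's theorem, $f$ and $g$ take all but finitely many values at most $D^2$ times.

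Bloch's theorem [6, Ch. XII] states that the image of a disc with centre $s$ and radius $R$ under a holomorphic function $G$ contains a disc of radius $R|G'(s)|/72$. The images of $\log f$ and $\log g$ contain no disc of radius $\pi(D^2+1)$, for then an open set of values would be taken more than $D^2$ times. With $R=\rho/8$ it follows that

$$|f'/f|+|g'/g|\le CD^2/\rho=C/(Dr)\quad\text{for }|s|\le r. \tag{12}$$

In particular $f(s)/f(0)$ and $g(s)/g(0)$ equal $1+\mathcal O(1/D)$ there.

*Step 3: choice of the direction.* Call a real root *near* if $|\gamma(0)|\le3r|f(0)|$. For real $s$ one has $|f|=(1+\gamma'^2)^{1/2}$. So by (12) every root whose graph meets $B_r(x^0)$ is near. If there is no near root, take $m=0$.

For two near roots, with associated functions $f$ and $\hat f$, the angle between the tangents at $s=0$ has the sine

$$\frac{|g'(0)|}{|f(0)||\hat f(0)|}\le\frac C{Dr}\,\frac{3r(|f(0)|+|\hat f(0)|)}{|f(0)||\hat f(0)|}\le\frac CD .$$

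Along a graph the tangent turns by the variation of $\arg f$, which is $\mathcal O(1/D)$. Thus all tangents of $Z$ in $B_r(x^0)$ are within the angle $\mathcal O(1/D)$ of the tangent of one near root at $s=0$.

Among two clear directions, one makes an angle of at least $\pi/8$ with this tangent. Use it as $t$-axis. For large $D$, every root whose graph meets $B_r(x^0)$ now has $|f|\le1/\sin\frac\pi9<2.93$ at some point, and hence $|f(0)|\le3$. Let $\gamma_1<\dots<\gamma_m$ be all real roots with $|f(0)|\le3$. Then (11) follows from (12). $\square$

These graphs can be straightened simultaneously. Let $\lambda_j$ be the piecewise linear nodal basis functions for the nodes $\gamma_j(0)$, continued as constants beyond the extreme nodes. Set

$$\Phi(s,\tau):=\tau+\sum_{j=1}^m\lambda_j(\tau)\big(\gamma_j(s)-\gamma_j(0)\big),\qquad\Psi(s,\tau):=(s,\Phi(s,\tau)).$$

Then $\Phi$ is holomorphic in $|s|<r$ and piecewise affine in $\tau$. By (11),

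$$\Phi(0,\tau)=\tau,\qquad\Phi(s,\gamma_j(0))=\gamma_j(s),\qquad|\Phi_s|\le5,\qquad|\Phi_\tau-1|\le\tfrac12 . \tag{13}$$

So $\Psi$ is bi-Lipschitz with constants independent of the number of graphs and of their distances.

**Definition 3.4.** Let $\mathcal T$ have type $(N,B)$, let $v\in X(\mathcal T)$, and put $D:=B\ell^6$. The *adapted mesh* $\mathcal R(\mathcal T,v)$ is built as follows.

1. Fix a square $Q$ of $\mathcal T$. For $Q$ and for each of the at most twelve squares touching it, collect the equations of the four edges, the polynomials $t-\psi_i(s)$, and the polynomials $v|_\omega-u_a$, $v|_\omega-u_b$ of all cells $\omega$. Add the equations of the edges of $\Omega$ and discard constants. Let $q_Q$ be the squarefree part of the product. Its degree is at most $CB\ell^5\le D$.

2. Let $\Sigma$ consist of all sets $\Sigma(q_Q)$ and all vertices of squares of $\mathcal T$. The new squares are those of $\mathcal W([0,1]^2,\Sigma,D^4)$. Exceptional squares remain undivided.

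3. Let a regular new square have side $h$ and centre $x^0$, and let $Q\ni x^0$ be a square of $\mathcal T$. Apply Proposition 3.3 to $q_Q$ with $r:=Dh$. Let $\tau_0<\dots<\tau_b$ be the nodes of
$$\mathcal W\big([-8h,8h],\{\gamma_1(0),\dots,\gamma_m(0)\},\ell\big).$$
Let $\psi_i$ interpolate $\Phi(\cdot,\tau_i)$ at $p+1$ equidistant points of $I:=[-h,h]$.

A new cell is *regular* if its square and its interval $T=[\tau_{i-1},\tau_i]$ are both regular. Otherwise it is *exceptional*. The interval concentric with $T$ and of three times its length is denoted by $T^*$.

**Proposition 3.5.** With the notation of Definition 3.4 the following holds.

(i) $\mathcal R(\mathcal T,v)$ is a mesh of type $(N',B')$ with $N'=N(B\ell^6)^{13}$ and $B'=B\ell^9$. Its exceptional cells have total area at most $4\sigma N'B'$.

(ii) In step 3, each component of $B_r(x^0)\setminus Z$ is either disjoint from $\Omega$ or contained in one cell of $\mathcal T$. In the second case $\chi$ and $\beta$ are constant on it.

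(iii) A regular cell is contained in $\Psi(I\times T^*)$. The $\ell|T|/20$-neighbourhood of this set lies in one component of $B_r(x^0)\setminus Z$.

Proof: Cauchy's estimates and (13) give $|\partial_s^{p+1}\Phi|\le5\,p!\,(2/r)^p$ on $I$. The remainder formula for interpolation then yields

$$\|\psi_i-\Phi(\cdot,\tau_i)\|_{C^1(I)}\le C(4/D)^p\le2^{-p}. \tag{14}$$

This is much smaller than $\sigma$. By (13), $\Phi(s,\tau_i)-\Phi(s,\tau_{i-1})\ge\sigma/2$ and $\pm\Phi(s,\pm8h)\ge3h$ on $I$. So the requirements of Definition 2.1 are met.

By (4) there are at most $C\ell D^8\cdot ND^4\le ND^{13}$ new squares, and $b\le C\ell^2D\le B\ell^9$. Each exceptional cell has area at most $4\sigma$. This proves (i).

The vertices of $Q$ belong to $\Sigma$. Hence $D^4h\le h_Q$ and $r\le h_Q/D^3$. So $B_r(x^0)\cap[0,1]^2$ is covered by $Q$ and the squares touching it. Assertion (ii) now follows from the choice of $q_Q$.

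The inclusion in (iii) follows from (13) and (14). The set $\Psi(I\times T^*)$ is connected and lies within $30h$ of $x^0$. Its vertical distance from each graph $\gamma_j$ is at least $(\ell-1)|T|/2$, and the graphs have slope at most 5. Since $30h+\ell|T|/20<r$, (iii) follows. $\square$

Solutions of (9) are analytic along the straightened layers, with bounds that do not depend on the layering.

**Proposition 3.6.** Let $R=(-1,1)^2$, let $\Theta\subset(-1,1)$ be measurable, and let $\mathcal V$ be the space of functions in $H^1(R)^2$ which vanish a.e. where $\tau\notin\Theta$. Let the matrices $A,G$ and the vector $f$ be measurable in $\tau$, holomorphic in $|s|<2$ and bounded by $\Lambda$. For real $s$ let them be real, with $A$ symmetric and $A\ge\Lambda^{-1}$.

Suppose that $U\in\mathcal V$, $\|U\|_{H^1(R)}\le\Lambda$, and

$$\int_R\sum_{i=1}^2A\nabla U_i\cdot\nabla V_i=\int_R(GU+f)\cdot V$$

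for all compactly supported $V\in\mathcal V$. Then $|\partial_s^kU|\le C_\Lambda^{k+1}k!$ on $\frac12R$ for all $k\ge0$, where $C_\Lambda$ depends only on $\Lambda$.

Proof: In this proof constants depend only on $\Lambda$. The vanishing condition is invariant under translations in $s$. Difference quotients therefore show that $\partial_s^kU\in H^1_{\rm loc}(R)$, and that the equation may be differentiated $k$ times in $s$ and tested with $\eta^2\partial_s^kU$ for a cutoff function $\eta$. The $j$-th derivatives of the coefficients in $s$ are bounded on $R$ by $\Lambda j!$. For $k\ge1$ and $\frac12\le\lambda<\lambda'<1$, Leibniz's rule and Young's inequality give

$$\|\partial_s^kU\|_{H^1(\lambda R)}\le C\Big(\frac{\|\partial_s^{k-1}U\|_{H^1(\lambda'R)}}{\lambda'-\lambda}+\sum_{j<k}\frac{k!}{j!}\|\partial_s^jU\|_{H^1(\lambda'R)}+k!\Big).$$

Put

$$m_k:=\sup_{1/2\le\lambda<1}\frac{(1-\lambda)^k}{k!}\|\partial_s^kU\|_{H^1(\lambda R)}$$

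and choose $\lambda'=\lambda+(1-\lambda)/(k+1)$. Since $(1+1/k)^k\le3$, one gets $m_k\le C(1+\sum_{j<k}m_j)$, and thus $m_k\le C^{k+1}$. The claim follows from the inequality $\|\varphi\|_\infty\le C(\|\varphi\|_{H^1}+\|\partial_s\varphi\|_{H^1})$ on $\frac12R$. $\square$

**Theorem 3.7.** Let $v\in X(\mathcal T)$, let $(y^+,w^+)$ solve (9), and let $\mathcal T'=\mathcal R(\mathcal T,v)$ satisfy $N'B'\le1/\varepsilon$. Then

$$\inf_{\varphi\in X(\mathcal T')}|y^+-\varphi|_{\mathcal T'}+\inf_{\varphi\in X(\mathcal T')}|w^+-\varphi|_{\mathcal T'}\le C\varepsilon .$$

Proof: Extend $U:=(y^+,w^+)$ by zero. By Proposition 3.2 it is bounded and Lipschitz continuous on $\mathbb R^2$, uniformly in $v$. Call a quantity *negligible* if it is at most $C2^{-c\ell^2}$. Multiplication by fixed powers of $\ell$ and $1/\sigma$ preserves this property.

*Step 1: derivatives along the layers.* For a regular new square consider $\hat U:=U\circ\Psi$ on $(-r/8,r/8)^2$. By (13), $\Psi$ maps this set into $B_r(x^0)$. Each of the strips into which it is cut by the lines $\tau=\gamma_j(0)$ is mapped into one component of $B_r(x^0)\setminus Z$. By Proposition 3.5(ii), the pullbacks of $\chi$, $\beta$ and the indicator function of $\Omega$ depend on $\tau$ only.

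In $\Omega$ one has $-\Delta y^+=\chi w^++\beta$ and $-\alpha\Delta w^+=z-y^+$. Every function in $H^1(\mathbb R^2)$ vanishing a.e. outside $\Omega$ belongs to $H_0^1(\Omega)$ and is an admissible test function. The transformed system has the principal matrix

$$A=\begin{pmatrix}\Phi_\tau&-\Phi_s\\-\Phi_s&(1+\Phi_s^2)/\Phi_\tau\end{pmatrix},$$

and its lower order terms carry the factor $\Phi_\tau$. On the strips belonging to $\Omega$, the function $z\circ\Psi$ is holomorphic and bounded in $|s|<r$, because $r\le D^{-3}$ is small. After rescaling, Proposition 3.6 applies with $\Lambda\le C$. Since $r\ge\ell^6h$, it gives

$$|\partial_s^k\hat U|\le C\,k!\,\big(C/(\ell h)\big)^k\quad\text{on }I\times[-24h,24h]. \tag{15}$$

*Step 2: regular cells.* By Proposition 3.5, $\chi$ and $\beta$ are constant on the disc of radius $\ell|T|/20$ around any point of $\Psi(I\times T^*)$, and this disc lies in $\Omega$. Apply Proposition 3.6 to $U$ on an inscribed square, with $t$ as the distinguished variable. As $\Phi(s,\cdot)$ is affine on $T^*$,

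$$|\partial_\tau^k\hat U|\le C\,k!\,\big(C/(\ell|T|)\big)^k\quad\text{on }I\times T^*. \tag{16}$$

Let $\pi$ be the equidistant tensor product interpolant of $\hat U$ on $I\times T^*$, of degree $p$ in each variable. The one-dimensional Lebesgue constant is at most $2^p$. Hence (15) and (16) give

$$|\hat U-\pi|\le C2^p(C/\ell)^{p+1},$$

which is negligible. By Markov's inequality the first and second derivatives of $\pi$ are at most $Cp^4\sigma^{-2}$. The pure second derivatives of $\hat U$ obey the same bound. One-dimensional interpolation between a function and its second derivative shows that $\nabla(\hat U-\pi)$ is negligible too.

Let $\tau_c$ be the midpoint of $T$. On the cell the inverse of $\Psi$ is given by

$$\tau=\tau_c+\big(t-\Phi(s,\tau_c)\big)/\Phi_\tau(s,\tau_c).$$

The functions $\Phi(\cdot,\tau_c)$ and $1/\Phi_\tau(\cdot,\tau_c)$ are holomorphic and bounded by $C$ on $|s|<Dh$. Replace them by their Taylor polynomials of degree $p$. This gives a polynomial $\tilde\tau(s,t)$ of degree at most $2p$, whose $C^1$ distance from $\tau$ on the cell is negligible. By (14) its values there lie in $T^*$.

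The polynomial $\varphi:=\pi(s,\tilde\tau(s,t))$ has degree at most $p+2p^2\le\ell^5$. On the cell, $U-\varphi$ and its gradient are negligible.

*Step 3: exceptional cells.* On an exceptional square let $\varphi$ be the value of $U$ at the centre. On an exceptional cell of a regular square let $\varphi=\varphi(s)$ be the interpolant of degree $p$ of $\hat U(\cdot,\tau_c)$ on $I$. By (15) the interpolation error is negligible in $C^1(I)$, and the cell has vertical thickness at most $2\sigma$. In both cases

$$|U-\varphi|\le C\sigma,\qquad|\nabla(U-\varphi)|\le C .$$

*Step 4: summation.* All jumps of $U-\varphi$ are at most $C\sigma$. With Proposition 3.5(i),

$$|U-\varphi|_{\mathcal T'}^2\le C2^{-c\ell^2}+CN'B'\,(\sigma+\varepsilon^{-4}\sigma^2)\le C\varepsilon^3. \qquad\square$$

## 4 Numerical realization

### 4.1 Discrete solution and adaptive algorithm

The desired state enters the computation through a polynomial $\tilde z$ of degree at most $\ell^2$ with $\|z-\tilde z\|_0\le\varepsilon$. It exists for large $\ell$, because polynomial approximation of a function analytic near $\bar\Omega$ converges geometrically.

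Solving (5) requires integrals of $P(v)$ against basis functions. The adapted mesh supplies them. For $v\in X(\mathcal T)$ let $\tilde P(v)$ equal $P(v)$ on the regular cells of $\mathcal R(\mathcal T,v)$ and zero elsewhere. By Proposition 3.5, $P(v)$ and all members of $X(\mathcal T)$ are polynomials on each regular cell. If $N'B'\le1/\varepsilon$, then

$$\|P(v)-\tilde P(v)\|_0\le C\varepsilon. \tag{17}$$

**Algorithm 4.1.** (Solution on a fixed mesh $\mathcal T$)

1. Set $v:=0$ and $\theta:=1/\ell$.
2. Repeat $\ell^3$ times: $\ v:=(1-\theta)v+\theta\alpha^{-1}S_{\mathcal T}\big(\tilde z-S_{\mathcal T}\tilde P(v)\big)$.

**Proposition 4.2.** If $N'B'\le1/\varepsilon$, the output satisfies $\|v-w_{\mathcal T}\|_0\le C\varepsilon$.

Proof: Let $K:=\alpha^{-1}S_{\mathcal T}^2$ and $(f,g)_*:=((I+K)^{-1}f,g)$. By Theorem 2.3, $c\|f\|_0\le\|f\|_*\le\|f\|_0$. For $f=v_1-v_2$ and $g=P(v_1)-P(v_2)$ one has $(g,f)\ge\|g\|_0^2$. Therefore

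$$(f+Kg,f)_*=\|f\|_*^2+(g,f)-(g,f)_*\ge\|f\|_*^2+\|g\|_0^2-\|g\|_0\|f\|_*\ge\tfrac34\|f\|_*^2 .$$

Since $\|f+Kg\|_*\le C\|f\|_*$, it follows that

$$\|f-\theta(f+Kg)\|_*^2\le(1-\tfrac32\theta+C\theta^2)\|f\|_*^2\le(1-\tfrac\theta2)^2\|f\|_*^2 .$$

With $z,P$ in place of $\tilde z,\tilde P$, step 2 is thus a contraction with factor $1-\theta/2$ and fixed point $w_{\mathcal T}$. By (17) the actual step differs from it by at most $C\theta\varepsilon$. The final error is at most $C(1-\theta/2)^{\ell^3}+C\varepsilon\le C\varepsilon$. $\square$

**Algorithm 4.3.** (Adaptive variational discretization)

1. Let $\mathcal T_0$ consist of the undivided unit square. Set $k:=0$ and $k_*:=\lceil\ln\ell/\ln(1+\kappa/16)\rceil$.
2. Compute $v_k\in X(\mathcal T_k)$ by Algorithm 4.1.
3. If $k=k_*$, return the control $P(v_k)$.
4. Set $\mathcal T_{k+1}:=\mathcal R(\mathcal T_k,v_k)$, increase $k$ by one and go to 2.

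By the proof of Proposition 3.1, $\kappa$ is determined by the given functions $\Delta z+u_a$ and $\Delta z+u_b$. The algorithm uses no information on the solution.

### 4.2 Convergence and cost

An *operation* is an arithmetic operation or a comparison of real numbers, or the computation of the complex roots of a univariate polynomial from its list of coefficients. All operations are exact. The input consists of $\Omega,\alpha,u_a,u_b,\kappa,\ell$ and $\tilde z$.

**Theorem 4.4.** Let $\Omega\subset(0,1)^2$ be a convex polygon, let $\alpha>0$, and let Assumption 1.1 hold. There are constants $C,\ell_0$, depending only on $\Omega,\alpha,u_a,u_b,z$, such that for $\ell\ge\ell_0$ the output $u_\ell\in U_{\rm ad}$ of Algorithm 4.3 has the following properties.

(a) $\|u^*-u_\ell\|_0\le C\,2^{-\ell}$.

(b) The active sets of $u^*$ and $u_\ell$ differ by a set of measure at most $C\,2^{-\kappa\ell/2}$.

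(c) The dimensions of all spaces $X(\mathcal T_k)$ and the total number of operations are at most $\exp(C(\ln\ell)^3)$.

Proof: *Size of the meshes.* The mesh $\mathcal T_k$ has type

$$(N_k,B_k)=\big(\ell^{78k^2},\ell^{9k}\big).$$

This follows by induction from Proposition 3.5(i), since $78k^2+13(9k+6)\le78(k+1)^2$. For $k\le k_*+1\le C\ln\ell$ and large $\ell$ one obtains

$$N_kB_k\le\exp(C(\ln\ell)^3)\le2^\ell. \tag{18}$$

So Theorems 2.3 and 3.7 and Proposition 4.2 apply in every step. As $\dim X(\mathcal T_k)\le C\ell^{10}N_kB_k$, the dimension bound in (c) follows.

*The initial error.* Put $e_k:=\|v_k-w^*\|_0$. Let $b_\Omega$ be the product of the affine functions defining the edges of $\Omega$. By convexity it has no zeros in $\Omega$. For $\varphi\in C_c^\infty(\Omega)$ the quotient $\varphi/b_\Omega$ can be approximated in $C^1(\bar\Omega)$ by polynomials. Hence the polynomials vanishing on $\partial\Omega$ are dense in $H_0^1(\Omega)$. Those of degree at most $\ell^5$ belong to $X(\mathcal T_0)$ and have no jumps. By Theorem 2.3 and Proposition 4.2, $e_0\to0$ as $\ell\to\infty$.

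*Error reduction.* Let $e_k\le1$, and let $(y^+,w^+)$ solve (9) with $v=v_k$. The functions $y^*-y^+$ and $w^*-w^+$ have no jumps. By (10) and Theorem 3.7, both infima in Theorem 2.3 for the mesh $\mathcal T_{k+1}$ are at most $C(e_k^{1+\kappa/8}+\varepsilon)$. Together with Proposition 4.2 this gives

$$e_{k+1}\le C_0\big(e_k^{1+\kappa/8}+\varepsilon\big), \tag{19}$$

where $C_0\ge1$ is independent of $k$ and $\ell$.

Fix $\bar e\le\frac12$ with $2C_0\bar e^{\,\kappa/16}\le1$. Take $\ell_0$ so large that $e_0\le\bar e$ and $2C_0\varepsilon\le\bar e$. If $e_k\le\bar e$, then (19) implies

$$e_{k+1}\le\max\{e_k^{1+\kappa/16},\,2C_0\varepsilon\}\le\bar e .$$

By induction

$$e_k\le\max\big\{2^{-(1+\kappa/16)^k},\,2C_0\varepsilon\big\},$$

and thus $e_{k_*}\le2C_0\varepsilon$. Since $P$ is nonexpansive, (a) follows. At a point which is active for exactly one of the two controls, a bound lies between $w^*$ and $v_{k_*}$. So (b) follows from the first estimate in (10).

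*Cost of an adaptation.* Products, greatest common divisors, squarefree parts and resultants of bivariate polynomials of degree at most $D$ need a number of arithmetic operations polynomial in $D$, see [2, Ch. 8]. Each of the three directions in Proposition 3.3 is found among $D+1$ candidates. The critical lines come from the roots of the resultants.

For a regular new square, step 3 of the proof of Proposition 3.3 selects the direction and the graphs. It uses only the critical lines, the real roots of $q(0,\cdot)$ and the slopes $-q_s/q_t$ at these roots. The real roots keep their order on $I$. Their values at the interpolation nodes therefore require $p+1$ further root computations. Altogether, $\mathcal R(\mathcal T,v)$ costs a fixed power of $\ell N'B'$.

*Cost of the integrals.* A cell is defined by a bounded number of inequalities. Each compares $t$ with a polynomial in $s$ of degree at most $p$, or $s$ with a constant. Split the $s$-interval at these constants and at the real zeros of the nonzero differences of these polynomials. Over each subinterval the cell is empty or is the region between two polynomial graphs. Polynomials can then be integrated over it exactly. On a regular cell, one sample point identifies the cell of $\mathcal T$ containing it and the branch of $P$.

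Likewise, cut $\Gamma$ at all vertices and at the isolated intersection points of graphs, edges of squares and edges of $\Omega$. Only the part of a graph inside its own square is involved, so all these points come from univariate polynomial equations. On each resulting arc the jumps of the basis functions are polynomials in the parameter defining $\mu$.

Hence the matrix of $a_{\mathcal T}$ and the right hand sides in Algorithm 4.1 are computed exactly at polynomial cost. The linear systems are solved by Gaussian elimination.

There are $(k_*+1)\ell^3$ inner steps and $k_*$ outer adaptations. Each costs a fixed power of $\ell N_{k_*+1}B_{k_*+1}$, and (18) gives (c). $\square$

**Remark 4.5.** Theorem 4.4 is an asymptotic statement. The exponents were chosen for ease of proof, and the resulting $\ell_0$ is far beyond practical use. Rounding errors are not analysed, and no computations are reported. Three questions remain open: whether $\exp(C(\ln\ell)^3)$ can be replaced by a power of $\ell$, which would be exponential convergence in the usual $hp$ sense; whether the excluded cases $-\Delta z\equiv u_a$ and $-\Delta z\equiv u_b$ behave in the same way; and whether the result holds in three dimensions.
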